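# AN EXPONENTIAL LOWER BOUND FOR QUASIDIFFERENTIALS OF INVERSE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## PREFACE

If a linear mapping of $E_n$ lies within $\rho<1$ of the identity, then its inverse lies within $\rho/(1-\rho)$ of the identity, whatever the dimension.

This paper finds what becomes of that estimate when derivatives are replaced by quasidifferentials, measured row by row in the $\ell_1$-norm. The best possible bound is $\rho\exp((1+o(1))\rho n)$ as $\rho\to0$ and $\rho n\to\infty$. The lower bound comes from an explicit piecewise linear system, and the upper bound from a formula for a quasidifferential of an implicit function.

## 1. INTRODUCTION

Demidova and Demyanov [1] obtain the derivative $q(g)$ of an implicit or inverse function in one direction $g$ at a time, by solving a quasilinear system subject to a determinant condition. A full analogue of the classical theorem would give a quasidifferential, describing all directions at once, and would bound it in terms of the data. We ask how good such a bound can be.

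We begin with some notation. Let $|\cdot|$ be the maximum norm, to which all Lipschitz constants refer, and let $B$ be the unit $\ell_1$-ball of $E_n$. The support function of a convex compact set $K$ is $h_K(g)=\max_{v\in K}(v,g)$, and we write $K=\partial h_K$. Thus $\operatorname{Lip}h_K\le\alpha$ means $K\subset\alpha B$. A pair $[V,-W]$ of convex compact sets is a *quasidifferential* of a function at a point if the directional derivative there is $h_V-h_W$. The least size of a quasidifferential representing a positively homogeneous function $H$ is

$$\|H\|=\inf\{\operatorname{Lip}a+\operatorname{Lip}b \mid H=a-b,\ a\text{ and }b\text{ sublinear}\}.$$

Take $0<\rho<1$ and consider the mappings $\phi:E_n\to E_n$ given by

$$\phi_i(y)=y_i+a_i(y)-b_i(y),\qquad \operatorname{Lip}a_i+\operatorname{Lip}b_i\le\rho\qquad\forall i\in1:n, \tag{1}$$

with $a_i,b_i$ sublinear. They satisfy the determinant condition of [1, Theorem 2] for every direction and every $\varepsilon$. By the contraction principle each has an inverse $\phi^{-1}(x)=x+\eta(x)$, and $\operatorname{Lip}\eta\le\rho/(1-\rho)$. Put

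$$Q(n,\rho)=\sup_\phi\ \max_{j\in1:n}\|\eta_j\|.$$

We shall prove that, for $n\ge3$ and $\rho\le1/4$,

$$\tfrac12\rho(1+\rho)^{n-2}\ \le\ Q(n,\rho)\ \le\ 19\rho(1+\rho n)^2e^{(\rho+2\rho^2)n}. \tag{2}$$

If the determinants in the condition of [1] are all required to be at least 1, the base of the exponential growth is exactly $1+\rho$, for every $\rho<1$. Without that requirement the base is larger, and it is unbounded as $\rho\to1$.

The closest earlier result is due to Veselý and Zajíček [2, Theorem 5.2]: in finite dimensions, the inverse of a bi-Lipschitz delta-convex mapping is locally delta-convex. This already implies $\|\eta_j\|<\infty$. The proof, reviewed recently in [3, Section 4.2], covers the subgradients of a control function by balls of bounded radius. For (1) these subgradients can fill $\rho nB$, and the cover then has at least $(\mathrm{const}\cdot\rho n)^n$ elements. Duda [4] showed that the theorem fails in $\ell_1$. We know of no earlier determination of the growth with the dimension.

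Our examples compose folding maps, a device used for neural networks in [5]. A simple chain of folds with slopes $\pm\rho$ gives only $(2\rho)^n$, which decays for $\rho<1/2$, so a different coupling is needed. The upper bound uses the fiber bodies and mixed fiber bodies of [6–8], whose role in algebraic elimination is described in [8, 9].

## 2. AN IMPLICIT FUNCTION FORMULA

Let $f_i(x,y)$, where $x\in E_m$, $y\in E_n$ and $i\in1:n$, vanish at $z_0=[x_0,y_0]$ and have quasidifferentials $[V_i,-W_i]$ there. The quasilinear system of [1] is

$$F_i(g,q)\equiv h_{V_i}(g,q)-h_{W_i}(g,q)=0\qquad\forall i\in1:n. \tag{3}$$

Let $\pi:E_{m+n}\to E_n$ be the projection onto the last $n$ coordinates. Let $M$ be the convex compact set of matrices whose $i$-th row is $\pi(v-w)$ with $v\in V_i$, $w\in W_i$. We assume that

$$\Delta\equiv\min_{A\in M}\det A>0. \tag{4}$$

This is condition (12) of [1] in its strongest form, with $\varepsilon$ large.

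For a convex compact set $K\subset E_{m+n}$ and $g,\xi\in E_m$ put

$$\sigma_K(g)=\int_{\pi K}\max\{(v,g)\mid[v,w]\in K\}\,dw,\qquad K^\xi=\{[(v,\xi),w]\mid[v,w]\in K\}\subset E_{1+n}.$$

The function $\sigma_K$ is sublinear; it is the support function of the fiber body of $K$. Fix $j\in1:n$ and introduce

$$\kappa_i=\max_{A\in M}|(A^{-1})_{ji}|,\qquad P_0=\frac1\Delta\sum_{i=1}^n\kappa_i(V_i+W_i),\qquad P_i=\operatorname{co}(V_i\cup W_i).$$

A nonempty index set $S$ used as a subscript will denote a sum, so that $P_S=\sum_{i\in S}P_i$. Define

$$c(g)=\sum_{\emptyset\ne S\subset0:n}(-1)^{n+1-\#S}\sigma_{P_S}(g). \tag{5}$$

The same alternating sum with terms $\operatorname{vol}K_S$ defines the mixed volume $\operatorname{MV}(K_0,\dots,K_n)$ of convex compact sets in $E_{1+n}$, and likewise in other dimensions. It is symmetric, multilinear, monotone and translation invariant [10, Section 5.1]. With this normalization, $\operatorname{MV}(K,\dots,K)=d!\operatorname{vol}K$ in $E_d$.

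With terms $\det H_S$, the sum defines the mixed discriminant $\operatorname{MD}(H_0,\dots,H_n)$ of symmetric matrices of order $n+1$. It is multilinear and satisfies

$$\operatorname{MD}(v_0v_0^T,\dots,v_nv_n^T)=\det(v_0,\dots,v_n)^2. \tag{6}$$

Hence it is nonnegative and monotone on positive semidefinite matrices.

Fix a line $g(t)=g_0+t\xi$ and a smooth function $\chi(t)\ge0$ with compact support. The following lemma is a form of the familiar second variation formula for the Monge–Ampère energy.

**Lemma 1.** Let $u(t,y)$ be smooth and convex on $E_{1+n}$, with Hessian $u''$ whose block $u_{yy}$ is positive definite. If $|u(t,y)-h_K(g(t),y)|\le\delta$ everywhere, then

$$\Big|\iint\chi\det u''\,dy\,dt-\int\chi''(t)\sigma_K(g(t))\,dt\Big|\le\delta\operatorname{vol}(\pi K)\int|\chi''|\,dt.$$

*Proof.* For fixed $t$ the difference $u(t,\cdot)-h_{\pi K}$ is bounded. Hence $u(t,y)-(w,y)$ attains its minimum $\psi(t,w)$ over $y$ when $w\in\Omega=\operatorname{int}\pi K$, and it is unbounded below when $w\notin\pi K$. The mapping $y\mapsto u_y(t,y)$ is an injective local diffeomorphism, so it is a diffeomorphism onto $\Omega$. At the minimizer,

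$$\psi_{tt}=u_{tt}-u_{ty}u_{yy}^{-1}u_{yt}=\det u''/\det u_{yy}\ge0.$$

Substituting $w=u_y(t,y)$ and integrating by parts in $t$ gives

$$\iint\chi\det u''\,dy\,dt=\int_\Omega\int\chi''\psi\,dt\,dw.$$

By the minimax theorem,

$$\inf_y\,[h_K(g,y)-(w,y)]=\max\{(v,g)\mid[v,w]\in K\}.$$

For $g=g(t)$ this differs from $\psi(t,w)$ by at most $\delta$. Q.E.D.

**Theorem 1.** Under condition (4), system (3) has a unique solution $q(g)$ for each $g$, and the functions $c+q_j$ and $c-q_j$ are sublinear. Thus

$$\big[\tfrac12\partial(c+q_j),\ -\tfrac12\partial(c-q_j)\big]$$

is a quasidifferential of $q_j$ at $0$. Moreover,

$$c(\xi)+c(-\xi)=\operatorname{MV}(P_0^\xi,\dots,P_n^\xi)\qquad\forall\xi\in E_m. \tag{7}$$

*Proof.* Fubini's theorem gives $\sigma_K(\xi)+\sigma_K(-\xi)=\operatorname{vol}K^\xi$, which proves (7).

We next smooth the system along the line $g(t)$. Convolve $h_{V_i}(g(t),y)$ and $h_{W_i}(g(t),y)$ with a smooth probability density supported in the $\varepsilon$-ball of $E_{1+n}$. Call the resulting convex functions $p_i$ and $r_i$, and put $G_i=p_i-r_i$. Then $G_y\in M$ everywhere, and $G(t,y)=F(g(t),y)+O(\varepsilon)$ uniformly.

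Since $M$ is convex, $G(t,y)-G(t,y')=A(y-y')$ for some $A\in M$. Hence

$$|G(t,y)-G(t,y')|\ge\gamma|y-y'|, \tag{8}$$

where $\gamma>0$ depends only on $M$. The range of $G(t,\cdot)$ is therefore closed as well as open, and the equation $G(t,Y)=s$ has a unique smooth solution $Y(t,s)$ for all $s\in E_n$.

Letting $\varepsilon\to0$ shows that $F(g(t),\cdot)$ also satisfies (8). For $|s|\le\varepsilon$ we have $F(g(t),Y(t,s))=O(\varepsilon)$. It follows that (3) has a unique solution and that

$$Y(t,s)=q(g(t))+O(\varepsilon)\qquad\text{uniformly for }|s|\le\varepsilon. \tag{9}$$

The mapping $q$ is positively homogeneous by uniqueness, and Lipschitz by (8) for $F$.

Let $\theta$ be the convolution of $\max\{\cdot,0\}$ with a smooth probability density supported in $[-\varepsilon,\varepsilon]$. Then $0\le\theta'\le1$, and $\theta''$ is that density. With $\nu(y)=\varepsilon\sqrt{1+(y,y)}$, set

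$$u_0=\frac1\Delta\sum_{i=1}^n\kappa_i(p_i+r_i)+\nu,\qquad u_i=r_i+\theta(G_i)+\nu\quad(i\in1:n).$$

For $i\in1:n$,

$$u_i''=\theta'(G_i)p_i''+(1-\theta'(G_i))r_i''+\nu''+\theta''(G_i)\nabla G_i\nabla G_i^T\ \succeq\ \theta''(G_i)\nabla G_i\nabla G_i^T. \tag{10}$$

Lemma 1 applies to each $u_S$, with $\delta=O(\varepsilon)$ and $K=P_S+\varepsilon(\#S)U$, where $U$ is the Euclidean unit ball of $\{0\}\times E_n$. As $\varepsilon$ decreases to $0$, these sets, their projections and their fibers decrease to those of $P_S$. By dominated convergence and (5),

$$I_\varepsilon\equiv\iint\chi\operatorname{MD}(u_0'',\dots,u_n'')\,dy\,dt\ \longrightarrow\ \int\chi''(t)c(g(t))\,dt. \tag{11}$$

It remains to bound $I_\varepsilon$ from below. Put $\tau=[1,-G_y^{-1}G_t]$. For every $v\in E_{1+n}$ we have $\det(v,\nabla G_1,\dots,\nabla G_n)=(v,\tau)\det G_y$. Writing $u_0''$ as a sum of matrices $vv^T$, we deduce from (6) and (10) that

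$$\operatorname{MD}(u_0'',\dots,u_n'')\ge(\det G_y)^2\,(u_0''\tau,\tau)\prod_{i=1}^n\theta''(G_i). \tag{12}$$

Differentiating $G(t,Y(t,s))=s$ twice in $t$ gives $(G_yY_{tt})_i=-(G_i''\tau,\tau)$. Consequently

$$|(Y_j)_{tt}|\le\sum_{i=1}^n\kappa_i\big((p_i''+r_i'')\tau,\tau\big)\le(u_0''\tau,\tau)\det G_y. \tag{13}$$

Now substitute $s=G(t,y)$, $ds=\det G_y\,dy$, in $I_\varepsilon$. By (12), (13) and integration by parts, for either sign,

$$I_\varepsilon\ge\pm\int\prod_{i=1}^n\theta''(s_i)\Big[\int\chi''(t)Y_j(t,s)\,dt\Big]ds.$$

Together with (9) and (11), this gives $\int\chi''(t)(c\pm q_j)(g(t))\,dt\ge0$. The line and $\chi$ were arbitrary, so the continuous, positively homogeneous functions $c\pm q_j$ are convex. Q.E.D.

**Remark 1.** Suppose in addition that $f$ is Lipschitz near $z_0$, so that $f(z_0+z)=F(z)+o(|z|)$. Let $y(x)$ be a solution of $f(x,y)=0$ near $x_0$ which is continuous at $x_0$, with $y(x_0)=y_0$. Then (8) for $F$ gives $y(x_0+g)=y_0+q(g)+o(|g|)$. Theorem 1 therefore supplies a quasidifferential of $y_j$ at $x_0$.

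## 3. AN UPPER BOUND FOR IMPLICIT FUNCTIONS

We now specialize (3) to

$$q_i+a_i(g,q)-b_i(g,q)=0\qquad\forall i\in1:n. \tag{14}$$

Here $a_i$ and $b_i$ are sublinear on $E_{m+n}$. In each of $g$ and $q$ separately, $a_i$ is $\alpha_i$-Lipschitz and $b_i$ is $\beta_i$-Lipschitz, where $\alpha_i+\beta_i=\rho<1$. Each $A\in M$ has the form $I+Z$, where the rows of $Z$ lie in $\rho B$. Its eigenvalues lie within $\rho$ of 1, and so

$$(1-\rho)^n\le\Delta\le(1+\rho)^n. \tag{15}$$

To estimate (7) we use the decomposition into orthants known for locally anti-blocking bodies [11]. Let $e_1,\dots,e_n$ be the coordinate vectors.

**Lemma 2.** Let $\alpha_i,\beta_i\ge0$, $\alpha_i+\beta_i\le1$ and $C_i=\operatorname{co}((e_i+\alpha_iB)\cup\beta_iB)$. Then

$$\operatorname{MV}(C_1,\dots,C_n)\le\prod_{i=1}^n(1+\alpha_i+\beta_i).$$

*Proof.* First consider $D_i=\operatorname{co}(\{e_i\}\cup d_iB)$ with $0\le d_i\le1$. Multiplying any coordinate by a number in $[0,1]$ maps $D_i$ into itself. It follows that

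$$D_S\cap O=\sum_{i\in S}(D_i\cap O)$$

for every closed orthant $O$. Indeed, given a representation of a point on the left as a sum, replace the coordinates of the wrong sign in the summands by zero, and then shrink the others to restore the sum. Therefore

$$\operatorname{MV}(D_1,\dots,D_n)=\sum_O\operatorname{MV}(D_1\cap O,\dots,D_n\cap O).$$

We always have $D_i\cap O\subset B\cap O$. If the $i$-th coordinate is nonpositive on $O$, then $D_i\cap O\subset d_i(B\cap O)$. Since $n!\operatorname{vol}(B\cap O)=1$, the sum is at most $\prod(1+d_i)$. By reflection, the same bound holds if some of the $e_i$ are replaced by $-e_i$.

The set $C_i$ is a translate of $\min\{\alpha_i,\beta_i\}B+D_i$, with $d_i=|\alpha_i-\beta_i|$ and a suitable sign of $e_i$. The ball $B$ itself has the form $D_i$ with $d_i=1$. Multilinearity now gives the bound $\prod(2\min\{\alpha_i,\beta_i\}+1+|\alpha_i-\beta_i|)$, as required. Q.E.D.

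**Theorem 2.** For every $j\in1:n$, the solution of (14) satisfies

$$\|q_j\|\le\frac{4\rho}{1-\rho}(1+\rho n)^2\,\frac{(1+\rho)^n}{\Delta}. \tag{16}$$

If $\rho\le1/4$, it also satisfies

$$\|q_j\|\le19\rho(1+\rho n)^2e^{(\rho+2\rho^2)n}. \tag{17}$$

*Proof.* Apply Theorem 1 with $V_i=[0,e_i]+\partial a_i$ and $W_i=\partial b_i$. The entries of $A^{-1}-I$ have modulus at most $\rho/(1-\rho)$, so

$$\kappa\equiv\sum_{i=1}^n\kappa_i\le\frac{1+\rho n}{1-\rho}.$$

Identify $E_n$ with $\{0\}\times E_n\subset E_{1+n}$, and put $J=[-1,1]\times\{0\}$. For $|\xi|\le1$ and $i\in1:n$ we have $P_i^\xi\subset\rho J+C_i$, while a translate of $P_0^\xi$ lies in $(\kappa\rho/\Delta)(J+B)$.

Expand the mixed volume of these larger sets. Only terms containing $J$ exactly once are nonzero, and $\operatorname{MV}(J,K_1,\dots,K_n)=2\operatorname{MV}(K_1,\dots,K_n)$ for $K_i\subset E_n$. Lemma 2 covers all these terms, since $B$ is the case $\alpha_i=0$, $\beta_i=1$. Hence

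$$c(\xi)+c(-\xi)\le d\equiv\frac{\kappa\rho}{\Delta}\big[2(1+\rho)^n+4\rho n(1+\rho)^{n-1}\big].$$

Choose a linear function $l\le c$. Then $\operatorname{Lip}(c-l)\le d$, and (14) gives $\operatorname{Lip}q_j\le\rho/(1-\rho)$. The decomposition

$$q_j=\tfrac12(c-l+q_j)-\tfrac12(c-l-q_j)$$

shows that $\|q_j\|\le d+\rho/(1-\rho)$. Now (16) follows from (15) and the inequality $(1+\rho n)(2+4\rho n)+1\le4(1+\rho n)^2$.

To prove (17) we first solve each equation for its own unknown, using partial minimization as in [2]. Fix $i$ and drop it from $a_i,b_i,\alpha_i,\beta_i$. Write $s=q_i$, and let $\omega$ consist of $g$ and the remaining $q_k$.

The equation $s+a(\omega,s)=b(\omega,s)$ has a unique solution $s=H(\omega)$. It is $\rho$-Lipschitz in the remaining $q_k$ and $\rho/(1-\rho)$-Lipschitz in $g$. Put $\hat a(\omega)=a(\omega,H(\omega))$ and $\hat b(\omega)=b(\omega,H(\omega))$, so that $H=\hat b-\hat a$. The functions $\hat a,\hat b$ have Lipschitz bounds $\alpha,\beta$ in the remaining $q_k$, and $\alpha/(1-\rho),\beta/(1-\rho)$ in $g$.

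For $w\in[\beta,1-\alpha]$, the function $s+a-ws$ is nondecreasing in $s$ and $b-ws$ is nonincreasing. They agree at $s=H(\omega)$. Therefore

$$k_w(\omega)\equiv\min_s\big[\max\{s+a(\omega,s),\,b(\omega,s)\}-ws\big]=w\hat a(\omega)+(1-w)\hat b(\omega).$$

As a partial minimum of a sublinear function, $k_w$ is sublinear. The $i$-th equation is equivalent to

$$q_i+\frac{k_{1-\alpha}(\omega)}{1-\rho}-\frac{k_\beta(\omega)}{1-\rho}=0.$$

The Lipschitz bounds in $q$ of the two fractions add up to

$$\frac{\rho-(\alpha-\beta)^2}{1-\rho}\le\tilde\rho\equiv\frac{\rho}{1-\rho}.$$

After replacing $g$ by $(1-\rho)g$, the same bounds hold in $g$.

We have obtained a system of type (14) with parameter $\tilde\rho\le1/3$ and solution $(1-\rho)q(g)$. Its matrices $Z$ have zero diagonal, so

$$\ln\det(I+Z)=\sum_{k\ge2}\frac{(-1)^{k-1}}k\operatorname{tr}Z^k\ge n\big(\tilde\rho+\ln(1-\tilde\rho)\big).$$

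Applying (16) to this system gives

$$\|q_j\|\le\frac{4\rho(1+\rho n)^2}{(1-\rho)^3(1-2\rho)}\exp\Big(n\Big[\ln\frac1{1-2\rho}-\frac\rho{1-\rho}\Big]\Big).$$

The expression in square brackets is $\rho+\sum_{k\ge2}(2^k/k-1)\rho^k$. Its coefficients are nonnegative, and its value at $\rho=1/4$ is $\ln2-1/3<3/8$. It is therefore at most $\rho+2\rho^2$ for $\rho\le1/4$. In this range $4(1-\rho)^{-3}(1-2\rho)^{-1}\le512/27<19$. Q.E.D.

## 4. A LOWER BOUND FOR INVERSE FUNCTIONS

We return to the system $\phi(y)=x$ with $\phi$ as in (1). Apart from the sign of $x$, this is the inverse problem of [1]. The substitution $y=x+\eta$ turns it into

$$\eta_i+a_i(x+\eta)-b_i(x+\eta)=0\qquad\forall i\in1:n,$$

which has the form (14) and the same set $M$. Let $Q_1(n,\rho)$ be defined like $Q(n,\rho)$, with the supremum restricted to systems for which $\Delta\ge1$.

**Theorem 3.** Let $0<\rho<1$ and $n\ge3$.

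(a) We have

$$\tfrac12\rho(1+\rho)^{n-2}\le Q_1(n,\rho)\le\frac{4\rho}{1-\rho}(1+\rho n)^2(1+\rho)^n.$$

The lower bound holds already for a system with convex piecewise linear $\phi_i$ and $\det A=1$ for all $A\in M$.

(b) If $\rho\le1/4$, then $Q(n,\rho)$ satisfies (2).

(c) For every fixed $\rho$,

$$\liminf_{n\to\infty}Q(n,\rho)^{1/n}\ge1+\ln\frac1{1-\rho}.$$

*Proof.* The upper bounds are (16) and (17). For the lower bounds, suppose that $H=a-b$ with $a,b$ sublinear. Along a line $x_0+te_1$ the derivative of $a$ is monotone and bounded in modulus by $\operatorname{Lip}a$, and similarly for $b$. Hence, on any interval,

$$\operatorname{Var}\frac{d}{dt}H(x_0+te_1)\le2\|H\|, \tag{18}$$

where Var denotes total variation. We apply this to two examples. The first proves the lower bounds in (a) and (b), and the second proves (c).

**Example 1.** Let

$$\phi_1(y)=y_1,\qquad\phi_k(y)=y_k+\rho\max_{l<k}y_l\quad(k\in2:n). \tag{19}$$

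Every matrix in $M$ is triangular with unit diagonal. Put $r=\rho/(1+\rho)$ and consider the segment

$$x_1=t\in[-1,0],\qquad x_{k+1}=-\rho r^{k-1}\quad(k\in1:n-1).$$

For the corresponding solution write $\mu_k(t)=\max_{l\le k}y_l$. Then $\mu_1=t$ and

$$\mu_{k+1}=\max\{\mu_k,\ -\rho(\mu_k+r^{k-1})\}.$$

As a function of $\mu_k$, the right-hand side maps each of the intervals $[-r^{k-1},-r^k]$ and $[-r^k,0]$ affinely onto $[-r^k,0]$. The slopes are $-\rho$ and $1$, respectively.

By induction, $[-1,0]$ splits into $2^{k-1}$ intervals, each mapped affinely by $\mu_k$ onto $[-r^{k-1},0]$. At every step a slope of modulus $s$ is replaced by two slopes of moduli $s$ and $\rho s$. The moduli of the slopes of $\mu_k$ thus add up to $(1+\rho)^{k-1}$. Adjacent slopes have opposite signs, so

$$\operatorname{Var}\mu_k'\ge(1+\rho)^{k-1}\qquad\text{for }k\ge2.$$

Since $\eta_n=-\rho\mu_{n-1}$ on the segment, (18) gives $\|\eta_n\|\ge\frac12\rho(1+\rho)^{n-2}$.

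**Example 2.** Here each equation depends nonlinearly on its own unknown, which allows it to produce many folds. Fix $\rho_0\in(0,\rho)$ and an integer $N\ge2$. Define $R>1$ and $\lambda\in(0,1)$ by

$$R^N=\frac1{1-\rho_0},\qquad R=\frac{1+\lambda}{1-\lambda}.$$

The points $2,4,\dots,2N-2$ divide the real line into $N$ intervals, which we number from the left by $k\in0:N-1$. On the $k$-th interval put

$$\zeta(\mu)=(-1)^k\lambda(\mu-2k-1),\qquad w(\mu)=(1-\rho_0)(1+\lambda)R^k.$$

The function $\zeta$ is continuous, and $\mu\pm\zeta(\mu)$ are increasing bijections of the line. Define $G_+$ and $G_-$ by

$$G_\pm(\mu\pm\zeta(\mu))=\int_0^\mu w(t)\,dt.$$

On the image of the $k$-th interval, the slope of $G_\pm$ is either $(1-\rho_0)R^k$ or $(1-\rho_0)R^{k+1}$. Both functions are therefore convex, with slopes in $[1-\rho_0,1]$. Set

$$a(\mu,s)=\tfrac12[G_+(\mu+s)-(1-\rho_0)\mu-s],$$

$$b(\mu,s)=\tfrac12[G_-(\mu-s)-(1-\rho_0)\mu+s].$$

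These functions are convex, piecewise linear and nondecreasing in $\mu$. For each of them the moduli of the two partial derivatives add up to $\rho_0/2$. Moreover,

$$s+a(\mu,s)-b(\mu,s)=\tfrac12[G_+(\mu+s)-G_-(\mu-s)]$$

is strictly increasing in $s$ and vanishes exactly at $s=\zeta(\mu)$.

Put $L=2N-1+\lambda$ and $\delta_k=(\lambda/L)^{k-1}$. Define convex 1-Lipschitz functions of $y$ by

$$\mu_1=y_1,\qquad\mu_{k+1}=\max\{\mu_k-(2N-1)\delta_k,\ |y_{k+1}|\}.$$

For $k\in1:n-2$ the functions

$$\delta_k\,a(\mu_k/\delta_k,\,y_{k+1}/\delta_k),\qquad\delta_k\,b(\mu_k/\delta_k,\,y_{k+1}/\delta_k)$$

are convex, piecewise linear and $(\rho_0/2)$-Lipschitz in $y_1,\dots,y_{n-1}$. Write each as the maximum of its affine pieces, and multiply every constant term by $y_n/\Gamma$. For large $\Gamma$ this yields sublinear $(\rho/2)$-Lipschitz functions $a_{k+1}$ and $b_{k+1}$. Together with $\phi_1=y_1$ and $\phi_n=y_n$, they define a mapping of the form (1).

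On the segment $x=(t,0,\dots,0,\Gamma)$, $t\in[0,L]$, the solution satisfies

$$y_{k+1}=\delta_k\zeta(\mu_k/\delta_k),\qquad\mu_{k+1}=\delta_kT(\mu_k/\delta_k),$$

where $T(\mu)=\max\{\mu-2N+1,\,|\zeta(\mu)|\}$.

The points $1,2,\dots,2N-1$ divide $[0,L]$ into $2N$ intervals, each mapped affinely by $T$ onto $[0,\lambda]$. The last slope is 1 and the others are $\pm\lambda$. Put $\Lambda=1+(2N-1)\lambda$. By induction, $[0,L]$ splits into intervals mapped affinely by $\mu_k$ onto $[0,L\delta_k]$, with slopes whose moduli add up to $\Lambda^{k-1}$.

Take $k=n-2$. Inside each of these intervals the derivative of $\eta_{n-1}=y_{n-1}$ has a jump of modulus $2\lambda|\mu_k'|$, at the point where $\mu_k=2\delta_k$. By (18),

$$Q(n,\rho)\ge\lambda\Lambda^{n-3}.$$

Thus the lower limit in (c) is at least $\Lambda$. As $N\to\infty$ we have $\ln R\sim2\lambda$, so $\Lambda\to1-\ln(1-\rho_0)$. Letting $\rho_0\to\rho$ completes the proof. Q.E.D.

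The two sides of (2) give the following thresholds.

**Corollary.** Let $\rho=\rho_n\in(0,1/4]$ and $n\to\infty$.

1. The classical order $Q(n,\rho)=O(\rho)$ holds if and only if $\rho=O(1/n)$.
2. $Q(n,\rho)$ is bounded by a polynomial in $n$ if and only if $\rho=O((\ln n)/n)$.
3. If $\rho\to0$ and $\rho n\to\infty$, then $\ln(Q(n,\rho)/\rho)\sim\rho n$.

**Remark 2.** For system (19), the inverse in any one direction is found by forward substitution in $O(n)$ operations. Nevertheless, every quasidifferential of its last coordinate at the origin is exponentially large when $\rho$ is fixed. The directional formulation of [1] therefore avoids a cost that no choice of quasidifferential can remove.

**Remark 3.** Since $1-\ln(1-\rho)>1+\rho$, part (c) shows that the factor $1/\Delta$ cannot be omitted from (16). We have not determined the exact base of growth of $Q(n,\rho)$ for fixed $\rho$. By (c), (15) and (16), all limit points of $Q(n,\rho)^{1/n}$ lie between $1-\ln(1-\rho)$ and $(1+\rho)/(1-\rho)$. By (17), they equal $1+\rho+O(\rho^2)$ as $\rho\to0$.
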